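\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{theorem}[lemma]{Theorem}
\theoremstyle{definition}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{remark}[lemma]{Remark}
\newtheorem{example}[lemma]{Example}

\newcommand{\R}{{\mathbb R}}
\newcommand{\Gg}{{\mathcal G}}
\newcommand{\Mm}{{\mathcal M}}
\newcommand{\Pp}{{\mathcal P}}
\newcommand{\Om}{{\Omega}}
\newcommand{\om}{{\omega}}
\newcommand{\eps}{{\varepsilon}}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title[L\^e's uniqueness theorem for the Fisher metric]{A short proof of L\^e's uniqueness theorem for the Fisher metric}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
L\^e's theorem concerns local quadratic forms defined on all $2$-integrable statistical models over separable metrizable sample spaces. It says that such a form is a constant multiple of the Fisher metric if it is monotone under statistics and strongly continuous. We give a short proof which does not use Chentsov's theorem. At a uniform measure on $n$ distinct points, symmetry determines the form up to a factor. One limit, supplied by the law of large numbers, then determines it at every probability measure. We also show by an example that strong continuity cannot be omitted, as L\^e conjectured, and that the theorem fails if only finite sample spaces are admitted.
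\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}\label{sec:intro}

Replacing an observation by a function of it cannot increase the Fisher information. To what extent does this property single out the Fisher metric $g^F$? L\^e \cite{Le} gave an answer under a continuity assumption, and the purpose of this note is to prove her theorem by a direct argument.

Throughout, a \emph{sample space} is a separable metrizable space with its Borel $\sigma$-algebra, and a \emph{statistic} is a Borel map between sample spaces.

\begin{definition}\label{def:mon} (cf. \cite[Definition 1.1]{Le})
Let $F$ assign a quadratic form on $M$ to every $2$-integrable statistical model $(M,\Om,\mu,p)$ (Definition \ref{def:model}). We call $F$ \emph{monotone} if
\begin{equation}\label{eq:mon}
F_{(M,\Om,\mu,p)}\ \ge\ F_{(M,\Om',\kappa_*\mu,\kappa_*p)}
\end{equation}
whenever $\kappa:\Om\to\Om'$ is a statistic and both models are $2$-integrable. We call $F$ \emph{invariant} if the two sides are equal whenever $\kappa$ is sufficient for the model.
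\end{definition}

Most uniqueness results start from invariance. Chentsov \cite{Chentsov} showed that it characterizes the Fisher metric, up to a constant, on finite sample spaces; see also Campbell \cite{Campbell}. Ay, Jost, L\^e and Schwachh\"ofer \cite{AJLS,SAJL} reduced general sample spaces to finite ones by means of step functions. Bauer, Bruveris and Michor \cite{BBM} treated diffeomorphism invariant metrics on the smooth probability densities of a closed manifold of dimension at least two, and Dowty \cite{Dowty} treated exponential families. L\^e's theorem starts from monotonicity instead.

\begin{theorem}[{\cite[Theorem 1.4]{Le}}]\label{thm:main}
Let $F$ be a continuous local statistical non-negative definite quadratic form on all $2$-integrable statistical models over all separable metrizable sample spaces (Definition \ref{def:loc}). Suppose that $F$ is monotone and that its associated form $\tilde F$ is strongly continuous for every sample space (Definition \ref{def:strong}). Then $F=c\,g^F$, with one constant $c\ge0$ for all models and all sample spaces.
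\end{theorem}

In particular such an $F$ is invariant, because $g^F$ is \cite[Theorem 3.5]{AJLS}. L\^e conjectured that this implication fails without strong continuity \cite[after Corollary 1.5]{Le}. The following example, which is not needed for the proof of Theorem \ref{thm:main}, confirms this.

\begin{proposition}\label{prop:ex}
Put $m(\mu):=\sup_{\om}\mu(\{\om\})$. The formula
$$G_x:=\frac{g^F_x}{1+m(p(x))}$$
defines a continuous local statistical non-negative definite quadratic form on all $2$-integrable statistical models. It is monotone, and its associated form is strongly continuous for every finite sample space. Already on finite sample spaces, $G$ is neither invariant nor a constant multiple of $g^F$.
\end{proposition}

The only earlier argument for Theorem \ref{thm:main} that we know is the one in \cite{Le}. It rests on Chentsov's theorem, whose usual proof has four steps: symmetry at the centre of each simplex, comparison of different simplices by splitting atoms, passage to rational points by further splitting, and continuity. The result is then transferred to finitely supported measures, the constants for different supports are compared, and a density argument in the mixed topology is applied. We keep the symmetry step and the transfer, and replace the rest by the single limit (\ref{eq:limit}). Beyond basic measure theory, we use only the strong law of large numbers and the portmanteau theorem.

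Avoiding Chentsov's theorem also closes a gap. Splitting an atom requires a Markov kernel, and Proposition \ref{prop:ex} shows that monotonicity under statistics between finite spaces does not yield the invariance which Chentsov's theorem assumes; see Remark \ref{rem:gap}.

Section \ref{sec:models} fixes the setting. Sections \ref{sec:mon} and \ref{sec:strong} draw the consequences of monotonicity and of strong continuity that we need, and Section \ref{sec:uni} combines them to prove Theorem \ref{thm:main}. Proposition \ref{prop:ex} is proved in the Appendix.

Several of the ideas are borrowed. A passage to the limit from finite sample spaces was proposed by Amari and Nagaoka \cite[p.~39]{AN} and by Morozova and Chentsov (see \cite[Remark 6.3]{Le}). Taking this limit weakly, along finitely supported measures, is L\^e's idea. The use of a left inverse in Lemma \ref{lem:retract} is standard; see \cite[\S5]{Le} and \cite[\S7]{Nagaoka}. The symmetry argument in Lemma \ref{lem:uniform} is Chentsov's, and Lemma \ref{lem:sample} is a small variation on Varadarajan's theorem on empirical measures \cite{Varadarajan}. Dowty \cite{Dowty} earlier combined weak continuity with a probabilistic limit theorem, in his case the central limit theorem. What we add is the observation that sample points can be made distinct by an extra coordinate, after which no atom ever has to be split.

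\section{$2$-integrable statistical models and local quadratic forms}\label{sec:models}

We write $\Mm(\Om)$ for the finite non-negative Borel measures on $\Om$, $\Pp(\Om)$ for the probability measures, and $C_b(\Om)$ for the bounded continuous functions. We abbreviate $\mu(f):=\int f\,d\mu$, and for $\mu\in\Pp(\Om)$ we put $\Var_\mu(f):=\mu(f^2)-\mu(f)^2$. Since $\Om$ is metrizable, $C_b(\Om)$ is dense in $L^2(\mu)$ for every $\mu\in\Mm(\Om)$.

\begin{definition}\label{def:model} (\cite[Definition 2.4]{AJLS}, \cite[Definition 2.1]{Le})
A \emph{$2$-integrable statistical model} $(M,\Om,\mu,p)$ is a family of probability measures $p(x)=\bar p(x,\cdot)\mu$, indexed by a Banach manifold $M$. Here $\mu\in\Mm(\Om)$, the densities are positive, the map $x\mapsto\bar p(x,\cdot)\in L^1(\mu)$ is continuous, and:
\begin{enumerate}
\item for $\mu$-almost every $\om$, the function $\ln\bar p(\cdot,\om)$ is continuously G\^ateaux differentiable;
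\item for every continuous vector field $V$, the \emph{score} $s_V:=\partial_V\ln\bar p(x,\cdot)$ lies in $L^2(p(x))$, and its norm there is continuous in $x$.
\end{enumerate}
The \emph{Fisher metric} of the model is $g^F_x(V,W):=\int s_Vs_W\,dp(x)$.
\end{definition}

\begin{example}\label{ex:line}
Let $\mu\in\Pp(\Om)$ and let $f$ be a bounded Borel function with $\mu(f)=0$. For $t$ in a small open interval around $0$, the measures $(1+tf)\mu$ form a $2$-integrable statistical model. The score of $\partial_t$ is $f/(1+tf)$, which equals $f$ at $t=0$.
\end{example}

\begin{remark}\label{rem:score} (cf. \cite[Remark 2.5]{AJLS})
As usual, scores have mean zero. More generally, for every Borel set $A$ and every $V\in T_xM$,
\begin{equation}\label{eq:diff}
\partial_V\bigl(p(x)(A)\bigr)=\int_A s_V\,dp(x).
\end{equation}
For completeness we recall why. Work in a chart, extend $V$ to a continuous vector field that is constant near $x$, and put $\rho_t:=\bar p(x+tV,\cdot)$ for $|t|\le\delta$, with $\delta$ small. By (1), $D_t:=(\rho_t-\rho_0)/t\to s_V\rho_0$ almost everywhere. By (2), the norms of the scores along this segment are bounded by some $C$. Writing $D_t=\frac1t\int_0^t\partial_r\rho_r\,dr$ and using the Cauchy--Schwarz inequality, we get
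$$\int_B|D_t|\,d\mu\le C\sup_{|r|\le\delta}\Bigl(\int_B\rho_r\,d\mu\Bigr)^{1/2}$$
for every Borel set $B$. The family $\{\rho_r\}$ is compact in $L^1(\mu)$, hence uniformly integrable. Therefore $\{D_t\}$ is uniformly integrable, and Vitali's convergence theorem gives (\ref{eq:diff}).
\end{remark}

\begin{definition}\label{def:loc} (\cite[Definition 2.8]{AJLS}, \cite[Definitions 2.3--2.5]{Le})
A \emph{continuous statistical quadratic form} $F$ assigns to each model a field of symmetric bilinear forms on $M$ such that $F(V,W)$ is continuous for all continuous vector fields $V,W$. It is \emph{local} if for each $\Om$ and each $\mu\in\Mm(\Om)$ there is a continuous bilinear form $\tilde F_\mu$ on $L^2(\mu)$ such that
$$F_x(V,W)=\tilde F_{p(x)}(s_V,s_W)$$
in every model. The family $\tilde F$ is the \emph{associated form}.
\end{definition}

For a local $F$, a measure $\mu\in\Pp(\Om)$ and $f\in L^2(\mu)$ we set
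$$Q_\mu(f):=\tilde F_\mu\bigl(f-\mu(f),\,f-\mu(f)\bigr).$$
Like $\Var_\mu$, this is a continuous quadratic form on $L^2(\mu)$ which does not change when a constant is added to $f$. Since scores have mean zero,
\begin{equation}\label{eq:FQ}
F_x(V,V)=Q_{p(x)}(s_V),\qquad g^F_x(V,V)=\Var_{p(x)}(s_V).
\end{equation}
Our task is thus to show that $Q=c\Var$.

\section{Monotonicity and uniform measures}\label{sec:mon}

In this section $F$ is local and monotone.

\begin{lemma}\label{lem:retract}
Let $\iota:\Om\to\Om'$ and $\kappa:\Om'\to\Om$ be statistics with $\kappa\circ\iota=\mathrm{id}$. Then for every $\mu\in\Pp(\Om)$ and every bounded Borel function $f$ on $\Om'$,
$$Q_{\iota_*\mu}(f)=Q_\mu(f\circ\iota).$$
\end{lemma}

\begin{proof}
Subtracting a constant, we may assume that $(\iota_*\mu)(f)=\mu(f\circ\iota)=0$. The models $p(t)=(1+t\,f\circ\iota)\mu$ and $q(t)=(1+tf)\,\iota_*\mu$ of Example \ref{ex:line} satisfy $\iota_*p=q$, and hence $\kappa_*q=p$. At $t=0$, inequality (\ref{eq:mon}) for $\iota$ and for $\kappa$ gives $Q_\mu(f\circ\iota)\ge Q_{\iota_*\mu}(f)\ge Q_\mu(f\circ\iota)$.
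\end{proof}

\begin{lemma}\label{lem:uniform}
For each $n\ge2$ there is a number $c_n$ with the following property. If $z_1,\dots,z_n$ are distinct points of any sample space and $\nu=\frac1n\sum_{i=1}^n\delta_{z_i}$, then $Q_\nu(f)=c_n\Var_\nu(f)$ for all bounded Borel functions $f$.
\end{lemma}

\begin{proof}
Let $u$ be the uniform probability measure on $\{1,\dots,n\}$. By Lemma \ref{lem:retract}, the quadratic form $Q_u$ on $\R^n$ is unchanged by permutations of the coordinates. So its diagonal coefficients are all equal, and so are its off-diagonal ones, that is,
$$Q_u(v)=a\sum_i v_i^2+b\Bigl(\sum_i v_i\Bigr)^2$$
for some $a,b\in\R$. Put $c_n:=na$. Then $Q_u(v)=c_n\Var_u(v)$ when $\sum_i v_i=0$, and hence, adding constants, for all $v$.

The map $\iota(i):=z_i$ carries $u$ to $\nu$. It has a Borel left inverse, which sends $z_i$ to $i$ and all other points to $1$. Lemma \ref{lem:retract} now gives $Q_\nu(f)=Q_u(f\circ\iota)=c_n\Var_\nu(f)$.
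\end{proof}

\section{Strong continuity and weak convergence}\label{sec:strong}

The weak topology on $\Mm(\Om)$ is the coarsest one in which $\mu\mapsto\mu(h)$ is continuous for all $h\in C_b(\Om)$. Convergence in it is written $\mu_n\Rightarrow\mu$.

\begin{definition}\label{def:strong} (\cite[(4.2) and Definition 4.4]{Le})
Consider the triples $[f_1,f_2,\mu]$ with $\mu\in\Mm(\Om)$ and $f_1,f_2\in L^2(\mu)$. The \emph{mixed topology} on them is generated by the sets
\begin{equation}\label{eq:O}
\bigl\{[f_1,f_2,\mu]:\ \mu\in U,\ \|f_1-h_1\|_{L^2(\mu)}+\|f_2-h_2\|_{L^2(\mu)}<\eps\bigr\},
\end{equation}
where $h_1,h_2\in C_b(\Om)$, $U$ is weakly open and $\eps>0$. The form $\tilde F$ is \emph{strongly continuous} for $\Om$ if $[f_1,f_2,\mu]\mapsto\tilde F_\mu(f_1,f_2)$ is continuous in this topology.
\end{definition}

\begin{lemma}\label{lem:cont}
Let $\tilde F$ be strongly continuous for $\Om$. If $\mu_n\Rightarrow\mu$ in $\Pp(\Om)$ and $f\in C_b(\Om)$, then $Q_{\mu_n}(f)\to Q_\mu(f)$.
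\end{lemma}

\begin{proof}
We may assume that $\mu(f)=0$, so that $f_n:=f-\mu_n(f)$ tends to $f$ uniformly. For $h\in C_b(\Om)$ we have $\mu_n((f-h)^2)\to\mu((f-h)^2)$, and therefore $\|f_n-h\|_{L^2(\mu_n)}\to\|f-h\|_{L^2(\mu)}$. Thus every set (\ref{eq:O}) containing $[f,f,\mu]$ contains $[f_n,f_n,\mu_n]$ for all large $n$. So these triples converge to $[f,f,\mu]$, and we apply $\tilde F$.
\end{proof}

\section{Proof of the uniqueness theorem}\label{sec:uni}

A measure with an atom at an isolated point need not be a limit of uniform measures on more and more points. One extra coordinate removes this obstacle. Given a sample space $\Om$, consider the sample space $\Om':=\Om\times[0,1]$ and the maps
$$\iota:\Om\to\Om',\quad\iota(\om)=(\om,0),\qquad\qquad\kappa:\Om'\to\Om,\quad\kappa(\om,t)=\om.$$

\begin{lemma}\label{lem:sample}
For every $\mu\in\Pp(\Om)$ there are pairwise distinct points $z_1,z_2,\dots$ of $\Om'$ such that $\nu_n:=\frac1n\sum_{i=1}^n\delta_{z_i}\Rightarrow\iota_*\mu$.
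\end{lemma}

\begin{proof}
Take a countable base of $\Om'$ consisting of open rectangles, and let $\Gg$ be the countable family of their finite unions. By the strong law of large numbers, almost every sequence $\om_1,\om_2,\dots$ of independent samples from $\mu$ satisfies
$$\tfrac1n\,\#\{i\le n:(\om_i,0)\in B\}\to(\iota_*\mu)(B)\qquad\text{for all }B\in\Gg.$$
Fix such a sequence. The points $z_i:=(\om_i,1/i)$ are distinct. As $B\in\Gg$ is a finite union of open rectangles, $(\om_i,0)\in B$ implies $z_i\in B$ for all large $i$. Hence $\liminf_n\nu_n(B)\ge(\iota_*\mu)(B)$. This inequality extends to every open set, since an open set is an increasing union of members of $\Gg$. For probability measures on a metric space, its validity on all open sets is equivalent to weak convergence (the portmanteau theorem, \cite[Theorem 2.1]{Billingsley}).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
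Let $\mu\in\Pp(\Om)$ and $f\in C_b(\Om)$, and take $\nu_n$ from Lemma \ref{lem:sample}. Lemmas \ref{lem:retract}, \ref{lem:cont} and \ref{lem:uniform}, in this order, give
\begin{equation}\label{eq:limit}
Q_\mu(f)=Q_{\iota_*\mu}(f\circ\kappa)=\lim_{n\to\infty}Q_{\nu_n}(f\circ\kappa)=\lim_{n\to\infty}c_n\Var_{\nu_n}(f\circ\kappa).
\end{equation}
Moreover $\Var_{\nu_n}(f\circ\kappa)\to\Var_\mu(f)$ by weak convergence.

Apply this first to one example with $\Var_\mu(f)>0$, say a fair coin. It shows that $c_n$ converges to a finite limit $c$. The numbers $c_n$ do not depend on $\Om$, $\mu$ or $f$, so in every case (\ref{eq:limit}) reads
$$Q_\mu(f)=c\Var_\mu(f).$$
Both sides are continuous on $L^2(\mu)$, where $C_b(\Om)$ is dense, so the identity holds for all $f\in L^2(\mu)$. By (\ref{eq:FQ}) we obtain $F=c\,g^F$, and $c\ge0$ because $F$ is non-negative.
\end{proof}

\section{Appendix: Monotonicity on finite sample spaces}\label{sec:app}

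\begin{proof}[Proof of Proposition \ref{prop:ex}]
The form $G$ is non-negative and local, with
$$\tilde G_\mu(f_1,f_2)=\frac{\mu(f_1f_2)}{1+m(\mu)}.$$
The function $m$ is Lipschitz in total variation, so $m(p(x))$ is continuous in $x$. The form $g^F$ is continuous by Definition \ref{def:model}(2) and polarization. Hence $G$ is continuous.

Let $\kappa$ be a statistic as in Definition \ref{def:mon}, and let $s'_V$ be the score of the image model. Formula (\ref{eq:diff}), applied to both models, gives
$$\int_{\kappa^{-1}(B)}s_V\,dp(x)=\int_{\kappa^{-1}(B)}s'_V\circ\kappa\,dp(x)$$
for all Borel sets $B$. So $s'_V\circ\kappa$ is the conditional expectation of $s_V$ given $\kappa$, and we recover the classical fact that $g^F$ is monotone. Also $m(\kappa_*\nu)\ge m(\nu)$ for every measure $\nu$, since $(\kappa_*\nu)(\{\kappa(\om)\})\ge\nu(\{\om\})$. Thus neither factor of $G$ increases under $\kappa$, and $G$ is monotone.

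Next, every triple lies in a set (\ref{eq:O}) with $\eps$ as small as we like and with $U$ any prescribed weakly open neighbourhood of its measure. On that set $\|f_1\pm f_2\|_{L^2(\mu)}$ is within $\eps$ of the weakly continuous function $\mu\mapsto\|h_1\pm h_2\|_{L^2(\mu)}$. Hence $\mu$, the norms $\|f_1\pm f_2\|_{L^2(\mu)}$ and, by polarization, $\mu(f_1f_2)$ depend continuously on $[f_1,f_2,\mu]$. If $\Om$ is finite, then $m$ is weakly continuous, so $\tilde G$ is strongly continuous.

Finally, let $p(t)=(\frac{1+t}2,\frac{1-t}2)$, $|t|<1$, on $\{1,2\}$, and let $q(t)$ be the product of $p(t)$ with a fair coin. The projection onto the first factor is sufficient for $q$ and carries it to $p$. At $t=0$ both models have $g^F(\partial_t,\partial_t)=1$. However, $G(\partial_t,\partial_t)$ equals $4/5$ for $q$ and $2/3$ for $p$.
\end{proof}

\begin{remark}\label{rem:gap}
The argument in \cite[\S5]{Le} invokes \cite[Proposition 6.2]{Le} to conclude from (\ref{eq:mon}) on finite sample spaces that $F$ is a multiple of $g^F$ there. This conclusion is valid if monotonicity is assumed under all Markov kernels, for then Chentsov's theorem applies (see \cite[\S7]{Nagaoka}). By Proposition \ref{prop:ex}, it does not follow from monotonicity under statistics between finite spaces, even together with strong continuity on each of them. Any proof of Theorem \ref{thm:main} must therefore use an infinite sample space, even to determine $F$ on the finite ones. In our proof that space is $\Om\times[0,1]$.
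\end{remark}

\end{document}
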